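\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\DCG}{\mathrm{DCG}}
\newcommand{\IDCG}{\mathrm{IDCG}}
\newcommand{\NDCG}{\mathrm{NDCG}}

\title{A Short Proof and a Correction of the List-Level\\ Domain Adaptation Bound for Ranking}
\author{Claude}
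\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{xian2023} bound the target risk of a ranking model in terms of its source risk, the Wasserstein distance between list-level feature distributions, and a minimum joint risk. Their proof differentiates the Plackett--Luce model. It also uses a hypothesis that is absent from the statement: one Lipschitz function of the features gives the ground-truth scores in both domains. We show that without this hypothesis the bound is false. With it, we give a proof of a few lines that needs no derivatives and no auxiliary predictor. The resulting inequality is stronger: it is two-sided, it has no joint risk term, and the list length enters as $\sqrt\ell$ instead of $4\ell$. Under the published hypotheses alone, the same argument gives the published bound plus one explicit term, which is exact for finitely supported, perfectly aligned domains.
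\end{abstract}

\section{Introduction}

In \emph{domain adaptation}, a model trained on a source domain is used on a different target domain. For classification, the target error is controlled by the source error, a distance between the two feature distributions, and the error of the best joint predictor \citep{bendavid2007,shen2018}. The main theorem of \citet[Theorem~4.7]{xian2023} is a bound of this form for ranking, with the distance measured between distributions of whole lists.

Their proof is the only one we know of, and it has two stages. The first bounds the gradient of the expected utility under a Plackett--Luce model, by applying the product rule inside a sum over all permutations and then rearranging nested sums of softmax derivatives. The second compares the given predictor with an auxiliary one, as in classification.

In this paper, we replace the first stage by an observation and remove the second. The probability of a ranking is a fraction whose numerator is $e^{s_1+\dots+s_\ell}$ and whose denominator increases with each predicted score $s_i$. Lowering one score by $t$ therefore leaves every ranking with at least a $1-t$ share of its probability. The bound follows from this and the definition of the Wasserstein distance.

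The statement needs a correction, because \emph{as printed, the theorem is false} (Proposition~\ref{prop:false}). Its proof treats the ground-truth scores of the two domains as the same function of the features, which the listed assumptions do not imply. We therefore prove two results. First, under the hypothesis that the published proof uses, we obtain the full published inequality and more (Theorem~\ref{thm:main}); the entire proof is Appendix~\ref{app:main}. Second, under the printed assumptions alone, we obtain it with one additional term (Theorem~\ref{thm:general}), and show that this term cannot in general be reduced (Proposition~\ref{prop:sharp}).

\section{Problem Setup}\label{sec:setup}

The setting is that of \citet{xian2023}. A domain consists of a distribution $\mu^X$ on a space $\calX$ of lists of $\ell$ items, and a ground-truth scoring function $y:\calX\to\calY\subseteq\R^\ell_{\ge0}$. A ranking is a permutation $r\in S_\ell$ that places item $i$ at position $r_i$. A ranking metric is a function $u:S_\ell\times\calY\to\R_{\ge0}$, and its \emph{regret} is
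\[
\rho(r,y)=\max_{r'\in S_\ell}u(r',y)-u(r,y).
\]

\begin{definition}[RR and NDCG]
For binary $y$, let $\RR(r,y)=\max_i y_i/r_i$. For $y\ne0$, let $\NDCG(r,y)=\DCG(r,y)/\IDCG(y)$, where $\DCG(r,y)=\sum_i y_i/\log(r_i+1)$ and $\IDCG(y)=\max_r\DCG(r,y)$.
\end{definition}

Predicted scores are turned into a random ranking by the model of \citet{luce1959} and \citet{plackett1975}. We write its $\ell$ softmax factors as a single fraction.

\begin{definition}[Plackett--Luce Model]
For $s\in\R^\ell$ and $r\in S_\ell$,
\begin{equation}\label{eq:pl}
p_s(r)=\frac{e^{s_1+\dots+s_\ell}}{\prod_{k=1}^\ell\sum_{j:\,r_j\ge k}e^{s_j}}.
\end{equation}
\end{definition}

Put $\epsilon(s,y)=\E_{R\sim p_s}[\rho(R,y)]$. The \emph{risk} of a scorer $f:\calX\to\R^\ell$ is
\[
\calR(f)=\E_{X\sim\mu^X}[\epsilon(f(X),y(X))].
\]
Its \emph{utility} $\E_\mu[u(f)]$ is the same expression with $u$ in place of $\rho$.

\paragraph{Domain Adaptation.}
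There are two domains, $(\mu_S^X,y_S)$ and $(\mu_T^X,y_T)$, concentrated on their supports $\calX_S$ and $\calX_T$, with risks $\calR_S$ and $\calR_T$. Scorers have the form $h\circ g$. The feature map $g$ takes values in a metric space $(\calZ,d)$, and the head $h:\calZ\to\R^\ell$ belongs to a class $\calH$. We fix $g$ throughout and take all maps to be measurable. The laws of the list feature $g(X)$ in the two domains are $\mu_S^Z$ and $\mu_T^Z$.

\begin{definition}[Wasserstein Distance]\label{def:w}
$W_1(\mu_S^Z,\mu_T^Z)$ is the supremum of $\E_{\mu_T^Z}[\psi]-\E_{\mu_S^Z}[\psi]$ over all integrable $1$-Lipschitz functions $\psi:\calZ\to\R$.
\end{definition}

\section{Revisiting the List-Level Bound}\label{sec:review}

We first recall the published statement. Besides the use of the Plackett--Luce model, which is built into the risk above, it has four assumptions. Distances in $\R^\ell$ are Euclidean.

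\begin{assumption}\label{ass:u}
$0\le u\le B$, and $u(r,\cdot)$ is $L_u$-Lipschitz for every $r$.
\end{assumption}

\begin{assumption}\label{ass:y}
$\calX$ is a metric space, and $y_S$ and $y_T$ are $L_y$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:h}
Every $h\in\calH$ is $L_h$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:g}
Each of $g|_{\calX_S}$ and $g|_{\calX_T}$ is injective and has an $L_g$-Lipschitz inverse.
\end{assumption}

Let $\lambda_g^*=\inf_{h'\in\calH}(\calR_S(h'\circ g)+\calR_T(h'\circ g))$. The published theorem asserts that, under these assumptions, every $h\in\calH$ satisfies
\begin{equation}\label{eq:published}
\calR_T(h\circ g)\le\calR_S(h\circ g)+4(L_uL_yL_g+B\ell L_h)\,W_1(\mu_S^Z,\mu_T^Z)+\lambda_g^*.
\end{equation}

Its proof builds a function $\epsilon_{h,g}$ on $\calZ$ from the $L_yL_g$-Lipschitz map $y_S\circ(g|_{\calX_S})^{-1}$. The final display then writes both $\calR_S$ and $\calR_T$ as integrals of this one function. However, the target risk involves $y_T\circ(g|_{\calX_T})^{-1}$, which can be a different map even when $y_S=y_T$. No other argument can close this gap.

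\begin{proposition}\label{prop:false}
There is an instance with $\ell=2$, $u=\RR$ and $y_S=y_T$ that satisfies Assumptions~\ref{ass:u}--\ref{ass:g} and violates \eqref{eq:published}. One can further require either that $\mu_S^Z=\mu_T^Z$, or that $g$ be injective on $\calX_S\cup\calX_T$.
\end{proposition}

The instance has two lists per domain and is given in Appendix~\ref{app:false}.

\section{Generalization Bounds for Ranking}\label{sec:bounds}

We first prove the bound in the setting of the published proof, and then determine what holds outside it.

\subsection{Bound with Consistent Scores}

The published proof proceeds as if a single $L_yL_g$-Lipschitz map $y\circ g^{-1}$ gave the scores in both domains. We need only the following consequence of that hypothesis.

\begin{assumption}[Consistent Scores]\label{ass:c}
For all $x\in\calX_S$ and $x'\in\calX_T$,
\[
\|y_S(x)-y_T(x')\|_2\le L_yL_g\,d(g(x),g(x')).
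\]
\end{assumption}

This follows from Assumption~\ref{ass:y} if $y_S=y_T$ and Assumption~\ref{ass:g} is read as applying to the union $\calX_S\cup\calX_T$. It is weaker than that reading, since it lets $g$ merge a source list with a target list that has the same scores.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:u}, \ref{ass:h} and~\ref{ass:c}, every $h\in\calH$ satisfies
\begin{align}
|\calR_T(h\circ g)-\calR_S(h\circ g)|&\le(2L_uL_yL_g+B\sqrt\ell L_h)\,W_1(\mu_S^Z,\mu_T^Z),\label{eq:risk}\\
|\E_{\mu_T}[u(h\circ g)]-\E_{\mu_S}[u(h\circ g)]|&\le(L_uL_yL_g+B\sqrt\ell L_h)\,W_1(\mu_S^Z,\mu_T^Z).\label{eq:utility}
\end{align}
In particular, \eqref{eq:published} holds, because $\lambda_g^*\ge0$.
\end{theorem}

The two published corollaries follow as well, with smaller constants and without $\lambda_g^*$. In both, Assumptions~\ref{ass:h} and~\ref{ass:c} are in force.

\begin{corollary}[MRR]\label{cor:rr}
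If the scores are binary, then
\[
|\E_{\mu_T}[\RR(h\circ g)]-\E_{\mu_S}[\RR(h\circ g)]|\le(L_yL_g+\sqrt\ell L_h)\,W_1(\mu_S^Z,\mu_T^Z).
\]
\end{corollary}

\begin{corollary}[NDCG]\label{cor:ndcg}
If $\IDCG\ge1/C>0$ almost surely in both domains, then
\[
|\E_{\mu_T}[\NDCG(h\circ g)]-\E_{\mu_S}[\NDCG(h\circ g)]|\le\sqrt\ell\Bigl(\frac{2C}{\log2}L_yL_g+L_h\Bigr)W_1(\mu_S^Z,\mu_T^Z).
\]
\end{corollary}

\subsection{Bound under the Published Assumptions}

In classification, $\lambda_g^*$ pays for any disagreement between the labels of the two domains, because the loss obeys a triangle inequality. Ranking regret need not obey one. We measure the failure by
\[
\tau(y,y')=\max_{r}\bigl(\rho(r,y')-\rho(r,y)\bigr)-\min_{r'}\bigl(\rho(r',y)+\rho(r',y')\bigr).
\]
Taking $r=r'$ optimal for $y$ shows that $\tau\ge0$. Dropping the minimum shows that $\tau\le B$ and $\tau\le2L_u\|y-y'\|_2$. The part of $\tau$ that the Wasserstein term does not pay for is
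\[
\delta_g(x')=\sup_{x\in\calX_S}\Bigl(\tau(y_S(x),y_T(x'))-4L_uL_yL_g\,d(g(x),g(x'))\Bigr)_+,
\qquad
\Delta_g=\E_{\mu_T^X}[\delta_g],
\]
where $t_+=\max(t,0)$. The function $\delta_g$ is bounded, and it is measurable because it is a Lipschitz function of $(y_T(x'),g(x'))$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:u}--\ref{ass:g}, every $h\in\calH$ satisfies
\[
\calR_T(h\circ g)\le\calR_S(h\circ g)+(4L_uL_yL_g+2B\sqrt\ell L_h)\,W_1(\mu_S^Z,\mu_T^Z)+\lambda_g^*+\Delta_g.
\]
In particular, \eqref{eq:published} holds whenever $\Delta_g=0$.
\end{theorem}

The term $\Delta_g$ vanishes under Assumption~\ref{ass:c}. It can also vanish when the scores disagree: for precision at rank one, with one relevant item per list, $\tau$ is identically zero. For finite aligned domains, $\Delta_g$ is exactly the worst-case violation of \eqref{eq:published}.

\begin{proposition}\label{prop:sharp}
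Suppose that Assumptions~\ref{ass:u}, \ref{ass:y} and~\ref{ass:g} hold, that $\calX_S$ and $\calX_T$ are finite, and that $\mu_S^Z=\mu_T^Z$. Let $y_z$ and $y'_z$ be the scores of the source list and the target list with feature $z$. Then
\[
\Delta_g=\E_{Z\sim\mu_T^Z}[\tau(y_Z,y'_Z)]=\sup_{\calH}\,\sup_{h\in\calH}\bigl(\calR_T(h\circ g)-\calR_S(h\circ g)-\lambda_g^*\bigr),
\]
where $\calH$ ranges over the classes that satisfy Assumption~\ref{ass:h} for some $L_h$.
\end{proposition}

For example, for $\RR$ and the standard basis vectors $e_1,e_2$, we have $\tau(e_1,e_2)=(1-1/\ell)-1/2$. So for every $\ell\ge3$, inequality \eqref{eq:published} can fail even if each list has exactly one relevant item.

\section{Related Work}

\paragraph{Domain Adaptation Bounds.}
The setting, and the plan of showing that the expected regret is Lipschitz in the list feature, are due to \citet{xian2023}. They build on \citet{bendavid2007} and \citet{shen2018}. Passing from a Lipschitz loss to a Wasserstein bound is standard; see also \citet{courty2017}. Our version of that step uses the extension formula of \citet{mcshane1934}. Bounds for general losses that obey a triangle inequality are given by \citet{mansour2009}.

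\paragraph{Limits of Invariant Representations.}
\citet{zhao2019} and \citet{johansson2019} observed that a feature map can induce different labeling functions in the two domains, and their bounds contain terms that account for this. Our counterexample rests on the same phenomenon, and $\Delta_g$ plays a similar role. Their examples do not contradict the classification bound, because its joint risk term absorbs the disagreement. In ours it does not.

\paragraph{Stability of the Plackett--Luce Model.}
Comparing numerators and denominators separately is the usual analysis of the exponential mechanism \citep{mcsherry2007}. Applying that mechanism repeatedly, as in private top-$k$ selection \citep{durfee2019}, is Plackett--Luce sampling. Lemma~\ref{lem:pl} applies this idea to the whole fraction \eqref{eq:pl}, one coordinate at a time. \citet[Lemma~2]{taturyan2026} bound the change in item exposures by $\sqrt{\ell-1}\,\|s-s'\|_\infty$, using Pinsker's inequality and a stagewise decomposition of the KL divergence. We therefore claim no novelty for the order $\sqrt\ell$ in that lemma.

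\section{Conclusion}

When the scores are consistent across domains, the list-level bound follows from the monotonicity of one denominator and the definition of $W_1$, and its joint risk term can be deleted. When they are not, the joint risk term can be too small, and $\Delta_g$ makes up the difference. More generally, a joint risk term carried over from classification controls label disagreement only as far as the new loss obeys a triangle inequality.

\appendix

\section{Proofs for Section~\ref{sec:review}}\label{app:false}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\calX=\R^2\times\R^2_{\ge0}$ and $\calZ=\R^2$, with Euclidean metrics. In a list $x=(v,c)$, item $i$ has feature $v_i$ and relevance $c_i$. Set $g(x)=v$ and $y_S(x)=y_T(x)=c$. Fix $\eta\in[0,0.01]$, write $\mathbf1=(1,1)$, and let the two domains be uniform on
\[
\calX_S=\{(e_i,\mathbf1):i=1,2\},\qquad
\calX_T=\{(e_i+\eta\mathbf1,e_i):i=1,2\}.
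\]
Both are invariant under swapping the items. Let $\calH$ consist of the heads $h_\theta(v)=\theta v$ with $|\theta|\le1$, and extend $\RR$ to all nonnegative scores by $u(r,y)=\max_i\min(y_i,1)/r_i$. Assumptions~\ref{ass:u}--\ref{ass:g} hold with $B=L_u=L_y=L_h=1$ and $L_g=\sqrt2$.

In the source domain every ranking is optimal, so $\calR_S=0$. In the target domain, the relevant item comes second with probability $1/(1+e^\theta)$, and the regret is then $1/2$. Hence
\[
\calR_T(h_\theta\circ g)=\frac1{2+2e^\theta},\qquad\lambda_g^*=\frac1{2+2e}<0.14.
\]
The target features are the source features translated by $\eta\mathbf1$, so $W_1\le\sqrt2\eta$. The right side of \eqref{eq:published} is therefore less than $4(\sqrt2+2)\sqrt2\eta+0.14<0.34$. At $\theta=-1$, the left side exceeds $0.36$. Allowing heads outside $\calH$ in $\lambda_g^*$ could only lower the right side.

For $\eta=0$ we have $\mu_S^Z=\mu_T^Z$, and for $\eta>0$ the map $g$ is injective on $\calX_S\cup\calX_T$.
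\end{proof}

\section{Proofs for Section~\ref{sec:bounds}}

Given $x\in\calX_S$ and $x'\in\calX_T$, we write $z=g(x)$, $z'=g(x')$, $y=y_S(x)$ and $y'=y_T(x')$.

\subsection{The Main Theorem}\label{app:main}

\begin{lemma}\label{lem:pl}
For $\phi:S_\ell\to[0,B]$ and $s,s'\in\R^\ell$, we have $|\E_{p_s}[\phi]-\E_{p_{s'}}[\phi]|\le B\|s-s'\|_1$.
\end{lemma}

\begin{proof}
By the triangle inequality and symmetry, we may assume that $s'$ is $s$ with one coordinate lowered by $t\ge0$. This multiplies the numerator of \eqref{eq:pl} by $e^{-t}\ge1-t$ and does not increase the denominator, so $p_s-p_{s'}\le t\,p_s$. Summing against $\phi$ gives $\E_{p_s}[\phi]-\E_{p_{s'}}[\phi]\le Bt$, and summing against $B-\phi$ gives the other direction.
\end{proof}

\begin{lemma}\label{lem:w}
Let $K\ge0$, and let $a,b$ be bounded functions with $b(x')\le a(x)+K\,d(z,z')$ for all $x\in\calX_S$ and $x'\in\calX_T$. Then $\E_{\mu_T^X}[b]\le\E_{\mu_S^X}[a]+K\,W_1(\mu_S^Z,\mu_T^Z)$.
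\end{lemma}

\begin{proof}
The function $\psi(w)=\min\{\sup b,\ \inf_{x\in\calX_S}(a(x)+K\,d(g(x),w))\}$ is bounded and $K$-Lipschitz on $\calZ$. It satisfies $\psi\circ g\le a$ on $\calX_S$ and $\psi\circ g\ge b$ on $\calX_T$. Apply Definition~\ref{def:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0\le\rho\le B$ and $\|\cdot\|_1\le\sqrt\ell\,\|\cdot\|_2$, Lemma~\ref{lem:pl} and Assumption~\ref{ass:h} give
\begin{equation}\label{eq:move}
|\epsilon(h(z'),y)-\epsilon(h(z),y)|\le B\sqrt\ell L_h\,d(z,z').
\end{equation}
Each of the two terms of $\rho(r,\cdot)$ is $L_u$-Lipschitz, so Assumption~\ref{ass:c} gives
\[
|\epsilon(h(z'),y')-\epsilon(h(z'),y)|\le2L_uL_yL_g\,d(z,z').
\]
Add these inequalities and apply Lemma~\ref{lem:w} to $a(x)=\epsilon(h(z),y)$ and $b(x')=\epsilon(h(z'),y')$, and again with the domains exchanged. This proves \eqref{eq:risk}. Using $u$ in place of $\rho$ removes the factor $2$ and proves \eqref{eq:utility}.
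\end{proof}

\subsection{The Corollaries}

By \eqref{eq:utility}, it suffices to verify Assumption~\ref{ass:u}. For both metrics, $B=1$.

\begin{proof}[Proof of Corollary~\ref{cor:rr}]
Distinct binary vectors are at distance at least $1$, so we may take $L_u=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ndcg}]
After discarding null sets of lists, we may take $\calY=\{y:\IDCG(y)\ge1/C\}$. Each linear function $\DCG(r,\cdot)$ is $(\sqrt\ell/\log2)$-Lipschitz, and hence so is their maximum $\IDCG$. The identity
\[
\NDCG(r,y)-\NDCG(r,y')=\frac{\DCG(r,y)-\DCG(r,y')}{\IDCG(y)}+\NDCG(r,y')\,\frac{\IDCG(y')-\IDCG(y)}{\IDCG(y)}
\]
shows that we may take $L_u=2C\sqrt\ell/\log2$.
\end{proof}

\subsection{The Bound under the Published Assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $h,h'\in\calH$. By the definitions of $\tau$ and $\delta_g$, all $r,r'\in S_\ell$ satisfy
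\[
\rho(r,y')-\rho(r',y')-\delta_g(x')\le\rho(r,y)+\rho(r',y)+4L_uL_yL_g\,d(z,z').
\]
Average over $r\sim p_{h(z')}$ and $r'\sim p_{h'(z')}$. On the right side, apply \eqref{eq:move}, which does not use Assumption~\ref{ass:c}, to both heads. With $K=4L_uL_yL_g+2B\sqrt\ell L_h$, this gives
\[
\epsilon(h(z'),y')-\epsilon(h'(z'),y')-\delta_g(x')\le\epsilon(h(z),y)+\epsilon(h'(z),y)+K\,d(z,z').
\]
By Lemma~\ref{lem:w},
\[
\calR_T(h\circ g)-\calR_T(h'\circ g)-\Delta_g\le\calR_S(h\circ g)+\calR_S(h'\circ g)+K\,W_1(\mu_S^Z,\mu_T^Z).
\]
Rearrange and take the infimum over $h'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $F=g(\calX_S)=g(\calX_T)$. The function $\tau$ is $4L_u$-Lipschitz in its first argument, and $\|y_w-y_z\|_2\le L_yL_g\,d(w,z)$ on $F$ by Assumptions~\ref{ass:y} and~\ref{ass:g}. Hence
\[
\tau(y_w,y'_z)-4L_uL_yL_g\,d(w,z)\le\tau(y_z,y'_z)\qquad(w,z\in F),
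\]
with equality at $w=z$. Since $\tau\ge0$, the first identity follows.

The supremum in the second identity is at most $\Delta_g$, by Theorem~\ref{thm:general} with $W_1=0$. For the reverse inequality, let $r_z$ and $r'_z$ attain the maximum and the minimum in $\tau(y_z,y'_z)$, and view them as vectors of ranks. For $t>0$, define $h_t(z)=-t\,r_z$ and $h'_t(z)=-t\,r'_z$ on $F$. Since $F$ is finite, each coordinate $q$ of these maps is $M$-Lipschitz for some $M$, and $w\mapsto\min_{z\in F}(q(z)+M\,d(z,w))$ is a Lipschitz extension of it to $\calZ$. For the class $\calH=\{h_t,h'_t\}$,
\[
\calR_T(h_t\circ g)-\calR_S(h_t\circ g)-\lambda_g^*
\ge\calR_T(h_t\circ g)-\calR_S(h_t\circ g)-\calR_S(h'_t\circ g)-\calR_T(h'_t\circ g).
\]
By \eqref{eq:pl}, $p_{-tr}(r)\to1$ as $t\to\infty$, for every $r$. The right side therefore tends to $\E[\tau(y_Z,y'_Z)]=\Delta_g$.
\end{proof}

\end{document}
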